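# The Price of Arbitrary Dependence in Random Bilinear Equations: A Quadratic Gap for Statistical-Query and Low-Degree Methods

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of $h\in\mathbb R^L$ and $x\in\mathbb R^P$ from $M$ noiseless equations $y_m=\langle a_m,h\rangle\langle b_m,x\rangle$, where $a_m$ and $b_m$ are each standard Gaussian but may depend on each other arbitrarily. For independent vectors, $O(L+P)$ equations suffice for efficient recovery. We construct a family of joint laws with zero cross-correlation under which $O(L+P)$ equations still determine the signal stably. If the law is unknown, however, polynomially many statistical queries cannot recover the signal, and polynomials of logarithmic degree cannot detect it, until $M$ reaches $\min(L,P)^2$ up to logarithmic factors. Two algorithms complement these bounds. For every joint law, $LP$ equations almost surely suffice to list all solutions in polynomial time, using exact real arithmetic and univariate root finding. If the joint law can be sampled and has a fixed positive stability constant, $O(L+P)$ equations suffice, in polynomial time with an exponent that depends on that constant.**

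***Index Terms*—Bilinear equations, dependent data, spectral initialization, statistical queries, low-degree polynomials.**

## I. Introduction

Consider the system

$$y_m=\langle a_m,h\rangle\langle b_m,x\rangle,\qquad m=1,\dots,M, \tag{1}$$

where $h\in\mathbb R^L$ and $x\in\mathbb R^P$ are unknown nonzero vectors, and the observed pairs $(a_m,b_m)$ are i.i.d. with law $\mu$. We wish to find the matrix $hx^T$. It has $L+P-1$ degrees of freedom, whereas treating its entries as separate unknowns takes $LP$ equations.

Marques, Mateos and Eldar [1] posed this problem with identity covariances and arbitrary correlation between $a_m$ and $b_m$. Their method, SIGIBE, corrects a spectral initialization using $C=\mathbb E[ab^T]$ and then runs gradient descent. It succeeded with $M$ proportional to $L+P$ in their experiments, and they left recovery guarantees open. Their moment calculations use independence or joint Gaussianity, but their model allows much more. We ask whether efficient recovery from $O(L+P)$ equations survives arbitrary dependence, and what a solver must know about that dependence.

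**Relation to prior work.** For independent Gaussian vectors, $O(L+P)$ equations suffice for convex programming [2] and for non-convex methods [3]. McRae [4] recently proved that the least-squares landscape is benign for independent sub-Gaussian vectors, with one extra logarithmic factor. Convex programming also handles Gaussian $a_m=b_m$ [5]. More generally, it handles sub-Gaussian designs for which $a^TZb$ satisfies a uniform small-ball bound over matrices $Z$ of all ranks [6]. None of these results covers a general dependence between two Gaussian vectors.

Our lower bounds use the hidden-direction method of [7], in the label-conditional form of [8], and the low-degree calculus of [9]. Singular hidden laws were treated in [10]. The closest known quadratic barrier concerns a Boolean vector planted in a random subspace [11], [12], which can be read as (1) with $a_m=b_m$ and $y_m=1$. There the law of $a_m$ is non-Gaussian and itself encodes the signal. Moreover, lattice reduction exploits its discreteness and removes the barrier in the noiseless case [13]. In our construction both marginals are exactly standard Gaussian, and the joint law has a density.

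**Contributions.** Our main result is a quadratic lower bound, in the statistical-query and low-degree models, for an unknown stable law with Gaussian marginals and $C=0$ (Section III). It rests on an explicit pair of standard normal variables whose product reveals nothing about their means or variances. We then show that $LP$ equations can be solved in exact arithmetic under every dependence, even if the lifted linear system remains underdetermined (Section IV). Finally, for laws with a fixed stability constant, polynomially many samples of $(a,b)$ without responses bring the number of equations back to $O(L+P)$ (Section V).

*Notation:* Set $N=L+P$ and $n=\min(L,P)$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Euclidean or operator norm, the Frobenius norm and the nuclear norm. For a random variable, $\|\cdot\|_k$ is the $L^k$ norm. The positive constants $c$ and $K$ may change between occurrences and depend only on their subscripts.

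## II. Problem Formulation and Main Results

### A. Gaussian couplings and stability

Call $\mu$ a *Gaussian coupling* if $a\sim\mathcal N(0,I_L)$ and $b\sim\mathcal N(0,I_P)$. Call it *$\kappa$-stable* if

$$\mathbb E|a^TZb|\ge\kappa\|Z\|_F\quad\text{whenever }\operatorname{rank}Z\le2. \tag{2}$$

For a Gaussian coupling, necessarily $\kappa\le1$. Write $\|Z\|_{(M)}=M^{-1}\sum_m|a_m^TZb_m|$. The following standard estimate shows that under a stable law, $O(N)$ equations determine every rank-one matrix stably.

**Lemma 1** *Let $\mu$ be a $\kappa$-stable Gaussian coupling and let $M\ge K_\kappa N$. With probability at least $1-e^{-2N}$,*

$$\tfrac\kappa2\|Z\|_F\le\|Z\|_{(M)}\le2\|Z\|_F\quad\text{whenever }\operatorname{rank}Z\le2. \tag{3}$$

*Proof:* A product of two standard normals is sub-exponential under any coupling. By the singular-value decomposition, $a^TZb$ has sub-exponential norm at most $K\|Z\|_*$, and $\mathbb E|a^TZb|\le\|Z\|_*$.

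The matrices of rank at most two and unit Frobenius norm have an $\epsilon$-net of size $(9/\epsilon)^{2(N+1)}$ [14]. Take $\epsilon=\kappa/40$. By Bernstein's inequality, with the stated probability, $\|Z\|_{(M)}$ is within $\kappa/4$ of its mean throughout the net. The difference between a matrix and its net point is a sum of two matrices of rank at most two and norm at most $\epsilon$. Hence the supremum $B$ of $\|Z\|_{(M)}$ satisfies $B\le\sqrt2+1/4+2\epsilon B$, so $B\le2$. The infimum is at least $3\kappa/4-4\epsilon\ge\kappa/2$. ■

### B. Models of computation

A *statistical query with sample size $M$* is a measurable function $\phi(a,b,y)\in[0,1]$. If its mean is $p$, an oracle may return any number within

$$\max\big\{1/M,\ \sqrt{p(1-p)/M}\big\}$$

of $p$. This is the VSTAT model of [15]. It describes methods that use the data through averages and tolerate their sampling error.

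A *statistic of degree $D$* is a polynomial of total degree at most $D$ in the entries of all the $a_m$ and $b_m$. Its coefficients may be arbitrary measurable functions of $y_1,\dots,y_M$, so any preprocessing of the responses is allowed.

Our algorithms use real arithmetic and Gaussian random numbers. Elementary functions, eigendecompositions and roots of univariate polynomials are treated as exact primitives.

### C. Statements

**Theorem 1** *There are absolute constants $\kappa_0,c,K>0$ with the following property. For $n\ge10$ there are Gaussian couplings $\mu_u$, indexed by unit vectors $u\in\mathbb R^n$, such that:*

*(P1) Each $\mu_u$ has a density, has $C=0$, and is $\kappa_0$-stable.*

*Let $h$ and $x$ both equal $u$, padded with zeros. Let $\mathcal P_u$ be the resulting law of $(a,b,y)$ under $\mu_u$, and draw $u$ uniformly from the sphere.*

*(P2) The moments of $(a,b)$ of order at most three, conditional on $y$, do not depend on $u$.*

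*(P3) Suppose a randomized algorithm makes at most $q$ adaptive statistical queries to $\mathcal P_u$ with sample size $M$, and returns a unit vector $\hat h$. For some valid oracle,*

$$\mathbb E\langle\hat h,h\rangle^2\le\frac1n+6q\exp\Big(-\frac{cn}{\sqrt M}\Big).$$

*(P4) There is a law $\mathcal Q$ of $(a,b,y)$ under which any $M\ge N$ independent equations almost surely have no solution. If $M\ge N$ and $MD\le cn^2$, every statistic $f\in L^2(\mathcal Q^M)$ of degree $D$ satisfies*

$$\big|\mathbb E_u\mathbb E_{\mathcal P_u^M}f-\mathbb E_{\mathcal Q^M}f\big|\le K\frac{\sqrt M}{n}\sqrt{\operatorname{Var}_{\mathcal Q^M}f}.$$

By (P3), even constant correlation with $h$ requires superpolynomially many queries when $M=o(n^2/\log^2n)$. By (P4), statistics of degree up to $cn^2/M$ cannot tell a solvable system from an unsolvable one when $M=o(n^2)$. An exact solver would make that distinction by checking its output.

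**Theorem 2** *Let $\mu$ be any law whose two marginals have densities, and let $M\ge LP$. Almost surely, (1) has at most $\min(L,P)$ solutions up to scaling. Without knowing $\mu$, Algorithm 1 almost surely lists them all. It uses polynomially many arithmetic operations and the roots of one univariate polynomial of degree at most $\min(L,P)$.*

**Theorem 3** *Fix $\epsilon\in(0,1)$ and let $\mu$ be any Gaussian coupling. Suppose we have $M\ge K_\epsilon N$ equations and $N^{K_\epsilon}$ further independent pairs $(a,b)\sim\mu$ without responses. With probability at least $1-1/N$, the following hold.*

*(i) In time $(MN)^{K_\epsilon}$, Algorithm 2 returns subspaces $U,V$ of dimension at most $K_\epsilon$ that are within distance $\epsilon$ of $h/\|h\|$ and $x/\|x\|$, respectively.*

*(ii) If $\mu$ is $\kappa$-stable and $\epsilon=\kappa/200$, then for every $\delta\in(0,1)$ a further $K_\kappa MN\log(2/\delta)$ operations yield $\hat h,\hat x$ with $\|\hat h\hat x^T-hx^T\|_F\le\delta\|hx^T\|_F$.*

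Theorem 3 applies to the laws of Theorem 1 with absolute constants. Thus the extra equations in Theorem 1 are needed only because the joint law is unknown.

## III. A Coupling That Hides the Signal

### A. Two normal variables with a bounded product

Spectral methods find $h$ because the second moments of the data, given $y$, single out its direction. We will make those moments the same in all directions. The first step is a scalar construction. It uses the reflection move of Neal's overrelaxed slice sampler [16], applied on a logarithmic scale.

If $g$ is standard normal, then $\log|g|$ has density

$$\pi(\xi)=\sqrt{2/\pi}\,\exp\big(\xi-e^{2\xi}/2\big),$$

which increases on $(-\infty,0)$ and decreases on $(0,\infty)$. Draw $(\xi,\ell)$ uniformly from the region under its graph. Let $[\xi_-,\xi_+]$ be the interval on which the density is at least $\ell$, and put $\xi'=\xi_-+\xi_+-\xi$. With independent uniform signs $\sigma,\sigma'$, define

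$$s=\sigma e^{\xi},\qquad t=\sigma'e^{\xi'},\qquad y=st,\qquad \Sigma_y=\begin{bmatrix}1&y\\y&1\end{bmatrix}.$$

**Lemma 2** *The variables $s$ and $t$ are standard normal and have a joint density. Moreover, $|y|<1$ almost surely and $\mathbb Ey=0$. Given $y$, the vector $(s,t)$ is symmetric about the origin and has covariance $\Sigma_y$. Finally, $z=\Sigma_y^{-1/2}(s,t)^T$ satisfies*

$$\|z\|^2\le\max(s^2,t^2)+K. \tag{4}$$

*Proof:* Given $\ell$, both $\xi$ and $\xi'$ are uniform on $[\xi_-,\xi_+]$. They therefore have the same law, and $s,t$ are standard normal. The independent signs give $\mathbb Ey=0$ and the conditional symmetry.

Let $w=\xi_+-\xi_-$. Equality of the density at the two endpoints means

$$e^{2\xi_+}-e^{2\xi_-}=2w. \tag{5}$$

Since $|y|=e^{\xi_-+\xi_+}$, we have $e^{2\xi_\pm}=|y|e^{\pm w}$. Then (5) gives

$$|y|=\frac{w}{\sinh w}<1.$$

In particular, $|y|$ is a smooth function of $\ell$ with positive derivative. So $(s,t)$ has a density, and conditioning on $|y|$ is the same as conditioning on $\ell$. Using (5) again,

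$$\mathbb E[s^2\mid y]=\mathbb E[t^2\mid y]=\frac1w\int_{\xi_-}^{\xi_+}e^{2\xi}\,d\xi=1.$$

Together with $\mathbb E[st\mid y]=y$, this identifies the covariance.

For (4), write $\|z\|^2=(s^2+t^2-2y^2)/(1-y^2)$. If $w\le1$, this is at most $2|y|(\cosh w-|y|)/(1-y^2)$. That function of $w$ is continuous and tends to $4$ at zero, so it is bounded. If $w\ge1$, use $\min(s^2,t^2)\le1$ and $\max(s^2,t^2)\le|y|e^w$ to obtain

$$\|z\|^2-\max(s^2,t^2)\le\frac{1+|y|^3e^w}{1-y^2}\le K.\qquad■$$

### B. The measurement law

Draw $(s,t)$ as above. Given $(s,t)$, draw $\tilde a,\tilde b\in\mathbb R^n$ whose coordinate pairs $(\tilde a_i,\tilde b_i)$ are i.i.d. $\mathcal N(0,\Sigma_y)$. This is possible because $|y|<1$. With $\Pi=I_n-uu^T$, define $\mu_u$ by

$$a=su+\Pi\tilde a,\qquad b=tu+\Pi\tilde b. \tag{6}$$

If $L\ne P$, pad the longer vector with independent standard normals. The response to the signal $h=x=u$ is exactly $st=y$. Let $\mathcal Q$ be the law of $(\tilde a,\tilde b,y)$, padded in the same way.

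*Proof of (P1) and (P2):* The conditional law of $\tilde a$ is always $\mathcal N(0,I_n)$, so $\tilde a$ is independent of $s$. Hence $a$ is standard Gaussian, and likewise $b$. The joint law has a density because $(s,t)$ has one and $\Sigma_y$ is nonsingular.

By Lemma 2, given $y$, the unpadded vector $(a,b)$ is symmetric about the origin with covariance $\Sigma_y\otimes I_n$. This proves (P2), and averaging over $y$ gives $C=0$.

It remains to prove stability. Rotate so that $u$ is the first basis vector, and write

$$a=\begin{bmatrix}s\\a'\end{bmatrix},\qquad b=\begin{bmatrix}t\\b'\end{bmatrix},\qquad Z=\begin{bmatrix}\theta&v_1^T\\v_2&F\end{bmatrix}.$$

Given $(s,t)$, the vectors $a',b'$ are jointly Gaussian with cross-covariance $yJ$, where $J$ has ones on its diagonal and zeros elsewhere. We have

$$a^TZb=\theta y+(s\,v_1^Tb'+t\,v_2^Ta')+a'^TFb'.$$

The conditional mean is $y(\theta+\langle F,J\rangle)$. The linear term has conditional variance at least $(1-|y|)(s^2\|v_1\|^2+t^2\|v_2\|^2)$. The quadratic term is conditionally uncorrelated with it, and has conditional variance

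$$\|F\|_F^2+y^2\operatorname{tr}(FJ^TFJ^T)\ge(1-y^2)\|F\|_F^2.$$

Averaging over $(s,t)$ gives

$$\mathbb E(a^TZb)^2\ge c\big[(\theta+\langle F,J\rangle)^2+\|v_1\|^2+\|v_2\|^2+\|F\|_F^2\big].$$

If $\operatorname{rank}Z\le2$, then $|\langle F,J\rangle|\le\sqrt2\|F\|_F$, so the right side is at least $c\|Z\|_F^2$. Also $\|a^TZb\|_4\le K\|Z\|_F$. Hölder's inequality $\|W\|_1\ge\|W\|_2^3/\|W\|_4^2$, with $W=a^TZb$, now yields (2). ■

**Remark 1** By (P2), the matrices used by both initializations in [1] have expectations that do not depend on the signal, for any preprocessing of $y$. For example, $\mathbb E[y\,ab^T]=\mathbb E[y^2]I_n$ when $L=P$. Thus $C=0$ does not imply $\mathbb E[y\,ab^T]=hx^T$, even with Gaussian marginals.

### C. Hermite expansion

The padding is independent of everything else and has the same law under $\mathcal P_u$ and $\mathcal Q$, so we average it out. Let $G=[a\ \ b]\,\Sigma_y^{-1/2}\in\mathbb R^{n\times2}$. Under $\mathcal Q$, this matrix is standard Gaussian and independent of $y$. Under $\mathcal P_u$,

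$$G=uz^T+\Pi G_0,$$

where $G_0$ is standard Gaussian and independent of $(z,y)$.

Let $H_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^2$. Define

$$c_\alpha(y)=\mathbb E[H_\alpha(z)\mid y],\qquad R_{u,j}=\sum_{|\alpha|=j}c_\alpha(y)H_\alpha(G^Tu),$$

$$\lambda_j=\sum_{|\alpha|=j}\mathbb E\,c_\alpha(y)^2,\qquad \Phi(r)=\sum_{j\ge0}\lambda_jr^j.$$

Suppose $f\in L^2(\mathcal Q)$ has degree at most $D$ in $G$. Averaging over $\Pi G$ and expanding in $G^Tu$ gives

$$\mathbb E_{\mathcal P_u}f=\sum_{j\le D}\mathbb E_{\mathcal Q}[fR_{u,j}]. \tag{7}$$

Under $\mathcal Q$, the Gaussian vectors $G^Tu$ and $G^Tu'$ have correlation $\langle u,u'\rangle$. Hence

$$\mathbb E_{\mathcal Q}[R_{u,j}R_{u',j'}]=\mathbf 1_{\{j=j'\}}\,\lambda_j\langle u,u'\rangle^j. \tag{8}$$

**Lemma 3** *We have $\lambda_0=1$, $\lambda_2=0$, and $\lambda_j=0$ for odd $j$. For $|r|<1$,*

$$0\le\Phi(r)-1\le K\frac{r^4}{(1-r^2)^2}. \tag{9}$$

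*Proof:* Given $y$, the vector $z$ is symmetric with identity covariance. This gives the stated values of $\lambda_j$. For $0\le r<1$, Jensen's inequality and Mehler's formula give

$$\Phi(r)\le\mathbb E\sum_\alpha r^{|\alpha|}H_\alpha(z)^2=\frac1{1-r^2}\,\mathbb E\exp\Big(\frac{r\|z\|^2}{1+r}\Big)\le\frac K{(1-r)^{3/2}}. \tag{10}$$

The last step uses (4) and $\mathbb Ee^{rs^2/(1+r)}=\sqrt{(1+r)/(1-r)}$. Since $\Phi$ is even, this proves (9) for $|r|\ge1/2$. For $|r|\le1/2$, use $\Phi(r)-1\le(2r)^4\Phi(1/2)$. ■

### D. The lower bounds

*Proof of (P3):* Let $k$ be an integer with $1\le k\le n/10$. Let $S$ be a subset of the sphere of measure at least $e^{-k}$, and let $\mathcal P_S$ be the average of $\mathcal P_u$ over $u\in S$. We first show that every query satisfies

$$|\mathbb E_{\mathcal P_S}\phi-\mathbb E_{\mathcal Q}\phi|\le K\frac kn\sqrt{\operatorname{Var}_{\mathcal Q}\phi}. \tag{11}$$

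Fix $u'$, let $u$ be uniform, and put $r=\langle u,u'\rangle$. Then $r^2/(1-r^2)$ is a ratio of independent $\chi^2_1$ and $\chi^2_{n-1}$ variables. Its $L^{2k}$ norm is at most $4k/(n-1-4k)\le8k/n$. By Hölder's inequality and (9),

$$\mathbb E[\Phi(r)-1\mid u\in S]\le e\,\|\Phi(r)-1\|_k\le Kk^2/n^2.$$

Average this over $u'\in S$ and apply (8). It follows that $R_S=\sum_j\mathbb E[R_{u,j}\mid u\in S]$ converges in $L^2(\mathcal Q)$, with $\|R_S-1\|_2\le Kk/n$.

Each $\mathcal P_u$ is singular with respect to $\mathcal Q$, so we must check that $R_S$ is the density of $\mathcal P_S$. Replace $G$ by $\rho G+\sqrt{1-\rho^2}\,G'$, where $G'$ is an independent standard Gaussian matrix and $0<\rho<1$. By Mehler's formula, $\mathcal P_u$ becomes a law with density $\sum_j\rho^jR_{u,j}$. Here (10) justifies exchanging the sum and the conditional expectation. Average over $S$ and let $\rho\uparrow1$. The densities converge to $R_S$ in $L^2(\mathcal Q)$, and the laws converge weakly to $\mathcal P_S$. Thus $R_S$ is its density, and Cauchy–Schwarz proves (11).

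Now take $k=\lfloor cn/\sqrt M\rfloor$ with $c\le1/10$ small. If $k=0$, then (P3) is trivial. Otherwise, for a query $\phi$, put

$$p_0=\mathbb E_{\mathcal Q}\phi,\qquad p_u=\mathbb E_{\mathcal P_u}\phi,\qquad\Delta=\tfrac13\max\big\{1/M,\sqrt{p_0(1-p_0)/M}\big\}.$$

Whenever $|p_u-p_0|\le\Delta$, the answer $p_0$ is valid for $\mathcal P_u$. This is immediate if the maximum is $1/M$. In the other case $\Delta\le p_0(1-p_0)/3$, so $p_u(1-p_u)\ge\frac23p_0(1-p_0)$, which suffices.

Since $\operatorname{Var}_{\mathcal Q}\phi\le p_0(1-p_0)$, the right side of (11) is at most $\Delta$ for small $c$. Therefore each of the sets $\{u:\pm(p_u-p_0)>\Delta\}$ has measure less than $e^{-k}$.

Let the oracle answer $p_0$ whenever that is valid. Fix the algorithm's randomness, and consider the run in which every answer is the mean under $\mathcal Q$. Its queries and output do not depend on $u$, so its expected squared overlap with $h$ is at most $1/n$. The actual run coincides with it except on a set of $u$ of measure at most $2qe^{-k}\le6qe^{-cn/\sqrt M}$. ■

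*Proof of (P4):* Under $\mathcal Q$, the triple $(a,b,y)$ has a density. So, given all the measurement vectors, $(y_1,\dots,y_M)$ has a density. The solvable right-hand sides form a set of dimension at most $N-1$, which is null when $M\ge N$.

Condition on all the responses and apply the expansion (7) to each sample. This gives $\mathbb E_u\mathbb E_{\mathcal P_u^M}f=\mathbb E_{\mathcal Q^M}[fR]$, where

$$R=\mathbb E_u\sum_{j_1+\dots+j_M\le D}\ \prod_{m=1}^MR_{u,j_m}(G_m,y_m).$$

Let $A_d$ be the coefficient of $r^d$ in $\Phi(r)^M$. By (8) and Lemma 3, $R$ has mean one and

$$\|R-1\|_2^2=\sum_{d=4}^DA_d\,\mathbb E\langle u,u'\rangle^d, \tag{12}$$

where $u,u'$ are independent and uniform.

The hypotheses give $d\le D\le M$, so $\rho=\frac12(d/M)^{1/4}\le\frac12$. All coefficients of $\Phi$ are nonnegative, and (9) yields

$$A_d\le\rho^{-d}\Phi(\rho)^M\le\rho^{-d}e^{KM\rho^4}\le(KM/d)^{d/4}.$$

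Also $\mathbb E\langle u,u'\rangle^d\le(d/n)^{d/2}$. The $d$th term of (12) is thus at most $(\beta d)^{d/4}$, where $\beta=KM/n^2$. For small $c$ we have $\beta D\le1/16$, and hence

$$\|R-1\|_2^2\le\beta\sum_{d\ge4}d\,2^{4-d}\le KM/n^2.$$

Cauchy–Schwarz completes the proof of Theorem 1. ■

**Remark 2** The bound in (P4) has the right order. Indeed, $\mathbb E[s^2t^2\mid y]=y^2$ differs from the Gaussian value $1+2y^2$, so $\lambda_4>0$. With $D=4$, (12) shows that $f=R-1$ attains a normalized difference of means equal to $\sqrt{3M\lambda_4/(n(n+2))}$.

## IV. Solving $LP$ Equations Under Any Dependence

Under dependence, the matrices $a_mb_m^T$ need not span $\mathbb R^{L\times P}$, however large $M$ is. The case $a_m=b_m$ is an example. Linear algebra then leaves an affine space of matrices, in which we must locate those of rank one. We reduce this task to finding the linear factors of a determinant. The last step is an elementary case of black-box factorization [17]. By symmetry, assume $P\le L$.

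---

**Algorithm 1: Solver for an unknown joint law**

INPUTS: $\{a_m,b_m,y_m\}_{m=1}^M$. OUTPUTS: all solutions of (1), up to scaling.

**Step 1:** *Lifting.* Find a matrix $X_0$ with $a_m^TX_0b_m=y_m$ for all $m$, and a basis $Z_1,\dots,Z_k$ of the solutions of the homogeneous system. For $v\in\mathbb R^L$, let $B(v)$ have rows $v^TZ_i$.

**Step 2:** *Forming a determinant.* Draw a Gaussian $v_0$ and let $\varrho=\operatorname{rank}B(v_0)$. Select $\varrho$ rows of $B(v)$ that are independent at $v_0$. Append $P-1-\varrho$ constant Gaussian rows to form $W(v)$, and define

$$Y(v)=\det\begin{bmatrix}W(v)\\v^TX_0\end{bmatrix}.$$

**Step 3:** *Extracting linear factors.* Draw Gaussian $v_1,v_2$ and find the real roots of $\tau\mapsto Y(v_1+\tau v_2)$. For each root $\tau$, of multiplicity $j$, set $h'=\nabla\partial_{v_2}^{\,j-1}Y(v_1+\tau v_2)$. Substitute $h'$ into (1), and report $(h',x')$ if the resulting linear system has a solution $x'$.

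---

*Proof of Theorem 2:* Let $\mathcal S_m$ be the span of the first $m$ matrices $a_ib_i^T$. We claim that, almost surely,

$$\mu\{(a,b):ab^T\in\mathcal S_M\}>0. \tag{13}$$

If this probability is zero, it is zero for every earlier span as well. Outside a null event, each sample then increases the dimension. Since $M\ge LP$, this forces $\mathcal S_M$ to be the whole space, a contradiction.

Fix data for which (13) holds, all $y_m$ are nonzero, and the $b_m$ span $\mathbb R^P$. Note that $vb^T\in\mathcal S_M$ exactly when $B(v)b=0$. Under $\mu$, the vector $a$ has a density and $\langle b,x\rangle\ne0$ almost surely. So (13) implies that $x^T$ lies outside the row space of $B(v)$ for a set of $v$ of positive Lebesgue measure.

A polynomial matrix has its maximal rank almost everywhere. Consequently, appending $x^T$ raises the rank of $B(v)$ for almost every $v$. Almost surely, then, $\varrho$ is the maximal rank of $B$, we have $\varrho\le P-1$, and the rows of $W(v_0)$ together with $x^T$ form a basis.

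Let $(h',x')$ be any solution. Then $X_0-h'x'^T$ is a combination of the $Z_i$, so $v^TX_0-\langle v,h'\rangle x'^T$ lies in the row space of $B(v)$. For almost every $v$, the selected rows span that space. We obtain the polynomial identity

$$Y(v)=\langle v,h'\rangle\det\begin{bmatrix}W(v)\\x'^T\end{bmatrix}. \tag{14}$$

Taking $(h',x')=(h,x)$ shows that $Y\not\equiv0$. Since $\deg Y\le P$, there are at most $P$ possible directions for $h'$. Each $h'$ determines $x'$ through $\langle b_m,x'\rangle=y_m/\langle a_m,h'\rangle$.

Finally, write $Y(v)=\langle v,h'\rangle^jY_1(v)$, where $Y_1$ is not divisible by $\langle v,h'\rangle$. Almost surely, the random line of Step 3 crosses $h'^\perp$ at a point $v_*$ with $Y_1(v_*)\ne0$. The corresponding root has multiplicity $j$, and

$$\nabla\partial_{v_2}^{\,j-1}Y(v_*)=j!\,\langle v_2,h'\rangle^{j-1}Y_1(v_*)\,h'.$$

So Step 3 finds every solution. It needs $Y$ only on one line and $L$ planes. On these, $Y$ can be interpolated from $O(LP^2)$ determinants. ■

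## V. Spectral Initialization When the Joint Law Can Be Sampled

We use two facts that hold for every Gaussian coupling. First, $O(N)$ equations suffice to predict the responses to new pairs, possibly with a matrix far from $hx^T$. Second, $y$ is usually small when $a$ is very close to the hyperplane $h^\perp$. A coupling can hide this from low-order moments, but not from all moments up to a sufficiently large fixed order. To extract the direction we use the gradient covariance of a polynomial approximation, as in [18].

### A. The initialization

Set $\Lambda=14/\epsilon$ and $\psi(y)=\min\{\Lambda,\max(0,\log(1/|y|))\}$. The parameters $k,\zeta,\eta$ below depend only on $\epsilon$. They are chosen in the proof, in that order.

---

**Algorithm 2: Spectral initialization with pairs that have no responses**

INPUTS: $\{a_m,b_m,y_m\}_{m=1}^M$, $M'$ further pairs from $\mu$, and $\epsilon$. OUTPUTS: subspaces $U,V$.

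**Step 1:** *Fixing the scale.* Estimate $\log(\|h\|\|x\|)$ by the average of $\log|y_m|-2\mathbb E\log|g|$ over half of the equations, where $g$ is standard normal. Rescale all responses so that the estimate of $\|h\|\|x\|$ becomes $1/\sqrt2$.

**Step 2:** *Predicting responses.* By convex programming, find $\hat X$ with $\|\hat X\|_*\le1$ whose mean absolute residual on the other half is at most $\eta$. Give each further pair the response $\hat y=a^T\hat Xb$.

**Step 3:** *Finding the subspaces.* Let $H_\alpha$ now be the orthonormal Hermite polynomials on $\mathbb R^L$. Let $f=\sum_{|\alpha|\le k}f_\alpha H_\alpha$, where $f_\alpha$ is the average of $\psi(\hat y)H_\alpha(a)$ over the further pairs. Compute $\Gamma=\mathbb E[\nabla f(a)\nabla f(a)^T]$ from these coefficients. Let $U$ be the span of its eigenvectors with eigenvalue above $\zeta^2$. Obtain $V$ in the same way from $b$.

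---

*Proof of Theorem 3(i):* Put $\omega=\|h\|\|x\|$, and write $y=\omega st$ with $s=\langle a,h\rangle/\|h\|$ and $t=\langle b,x\rangle/\|x\|$. Under any coupling, $\log|y|$ has mean $\log\omega+2\mathbb E\log|g|$ and bounded variance. By Chebyshev's inequality, Step 1 leaves $\omega\in[1/2,1]$ except with probability $K/M$. Condition on an outcome of the first half for which this holds. Then $hx^T$ is feasible in Step 2 with zero residual.

We next bound the prediction error. For independent signs $\sigma_m$, Bernstein's inequality and nets of the two unit spheres give

$$\mathbb E\Big\|\frac1M\sum_m\sigma_ma_mb_m^T\Big\|\le K\sqrt{N/M}.$$

Apply symmetrization and contraction [19] to the loss $\min(|a^TXb-y|,1)$. The expected supremum, over $\|X\|_*\le1$, of the gap between its empirical and true means is at most $K\sqrt{N/M}$. For $M\ge K_\eta N$, the bounded-differences inequality then gives

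$$\mathbb E\min(|\hat y-y|,1)\le3\eta \tag{15}$$

except with probability $e^{-cM\eta^2}$. The expectation in (15) is over a new pair.

Let $F(a)=\mathbb E[\psi(y)\mid a]$. Superscripts $\le k$ and $>k$ will denote the parts of a Hermite expansion of those degrees. Since $|\psi(y)-\psi(\hat y)|\le e^\Lambda\min(|y-\hat y|,1)$, replacing $y$ by $\hat y$ changes $F$ by at most $e^\Lambda\sqrt{3\eta}$ in $L^2$. Step 3 estimates at most $N^k$ coefficients, each with variance at most $\Lambda^2/M'$. Take $\eta$ small and $M'=N^{K_\epsilon}$. Markov's inequality gives

$$\|f-F^{\le k}\|_2\le\zeta. \tag{16}$$

For large $K_\epsilon$, the scale estimate, (15), (16), and the analogue of (16) for $b$ each fail with probability at most $1/(5N)$.

With $\zeta\le1$ we have $\operatorname{tr}\Gamma\le k\|f\|_2^2\le k(\Lambda+1)^2$. Thus $\dim U\le k(\Lambda+1)^2/\zeta^2$.

Let $d$ be the distance from $h/\|h\|$ to $U$. We may assume $d>0$. Let $v$ be the unit vector along the component of $h$ orthogonal to $U$. Let $A$ be the operator that averages a function over the Gaussian coordinate $\langle a,v\rangle$. It is an orthogonal projection in $L^2$ and commutes with truncation by degree. The Gaussian Poincaré inequality in this coordinate gives $\|(I-A)f\|_2^2\le v^T\Gamma v\le\zeta^2$. By (16),

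$$\|(I-A)F^{\le k}\|_2\le2\zeta. \tag{17}$$

Now test $F$ against a thin slab around $h^\perp$. Put $\tau=e^{-2\Lambda}$ and

$$\chi(a)=\frac{\mathbf 1_{\{|s|\le\tau\}}}{\Pr(|s|\le\tau)}.$$

We have $\Pr(|s|\le\tau)\ge\tau/3$, and the fourth moment gives $\Pr(|t|>e^\Lambda)\le3\tau^2$. Whatever the coupling, the event $|t|\le e^\Lambda$ therefore has probability at least $1-9\tau\ge1/2$ conditional on the slab. When both events occur, $\psi(y)=\Lambda$. Hence $\mathbb E[F\chi]\ge\Lambda/2$.

For an upper bound, note that $s$ has standard deviation $d$ given the coordinates orthogonal to $v$. So $A\chi\le2/d$ pointwise. Also $F\ge0$ and

$$\mathbb EF\le\log2+2\,\mathbb E\max(0,\log(1/|g|))\le3.$$

Splitting $F=AF+(I-A)F^{\le k}+(I-A)F^{>k}$ and using (17), we get

$$\frac\Lambda2\le\mathbb E[F\chi]\le\frac6d+2\zeta\|\chi\|_2+\Lambda\|\chi^{>k}\|_2.$$

The function $\chi$ depends on a single standard normal variable, so its norms do not depend on the dimension or on $h$. Choose $k$, and then $\zeta$, so that each of the last two terms is at most $1/2$. Since $d\le1$, we obtain $\Lambda/2\le7/d$, that is, $d\le\epsilon$. The same proof applies to $V$. Every step takes time polynomial in $M$, $M'$ and $N^k$. ■

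### B. Gradient iterations

The refinement follows the sharpness argument of [3]. Take $\epsilon$-nets of the unit sphere of $U$ and the unit ball of $V$. From each of the at most $K_\kappa$ pairs $(u_0,v_0)$ in these nets, iterate

$$(u,v)\leftarrow(u,v)-\tfrac1{20}\,\mathcal L(u,v)\,\gamma(u,v). \tag{18}$$

Here $r_m=\langle a_m,u\rangle\langle b_m,v\rangle-y_m$, the loss is $\mathcal L=M^{-1}\sum_m|r_m|$, and

$$\gamma=\frac1M\sum_m\operatorname{sign}(r_m)\Big(\langle b_m,v\rangle(I-u_0u_0^T)a_m,\ \langle a_m,u\rangle b_m\Big).$$

Return the final iterate with the smallest loss, and undo the rescaling of Step 1.

*Proof of Theorem 3(ii):* Assume (3), which fails with probability at most $e^{-2N}\le1/(5N)$. Normalize so that $\|h\|=1$ and $\|x\|=\omega$. By part (i), some starting pair has $\|u_0-h\|\le3\epsilon$ and $\|v_0-x\|\le2\epsilon$.

Rescale $h$ and $x$, keeping $hx^T$ fixed, so that $\langle u_0,h\rangle=1$. The error $d=(d_1,d_2)=(u-h,v-x)$ then starts with $\|d\|\le4\epsilon=\kappa/50$. The iteration preserves $d_1\perp u_0$, so $|\langle d_1,h\rangle|\le\|d_1\|/50$. Since $\|h\|\ge1$ and $0.49\le\|x\|\le1$, expanding the square gives

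$$\|d_1x^T+hd_2^T\|_F\ge\|d\|/3.$$

By (3), $\|d_1d_2^T\|_{(M)}\le\|d\|^2$. As long as $\|d\|\le\kappa/50$, it follows that

$$\mathcal L\ge\tfrac\kappa6\|d\|-\|d\|^2\ge\tfrac\kappa7\|d\|.$$

The identity $d_1v^T+ud_2^T=(uv^T-hx^T)+d_1d_2^T$ gives

$$\langle\gamma,d\rangle\ge\mathcal L-\|d\|^2\ge\tfrac56\mathcal L.$$

Moreover, (3) gives $\|\gamma\|\le2(\|u\|^2+\|v\|^2)^{1/2}\le4$. One step of (18) therefore yields

$$\|d_{\rm new}\|^2\le\|d\|^2-\frac{\mathcal L^2}{12}+\frac{\mathcal L^2}{25}\le\Big(1-\frac{\kappa^2}{1225}\Big)\|d\|^2.$$

By induction, this run converges linearly, and its loss is at most $6\|d\|$. The returned pair has no larger loss, so by (3) its Frobenius error is at most $12\|d\|/\kappa$. Hence $K\kappa^{-2}\log(2/\delta)$ iterations per starting pair suffice, each costing $O(MN)$ operations. ■

**Remark 3** Part (i) needs no stability and includes the case $a_m=b_m$. The exponent of the running time depends on $\epsilon$ and is large. Theorem 3 is a statement about the number of equations needed, and Algorithm 2 is not proposed as a practical method.

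## VI. Conclusions

For statistical-query and low-degree methods, Gaussian marginals, a known cross-correlation and stable identifiability do not ensure that $O(L+P)$ equations are enough. When $L$ and $P$ are comparable, an unknown dependence can raise the requirement to order $LP$, up to logarithmic factors. That many equations always suffice in exact arithmetic. For a fixed stability constant, access to samples of the joint law restores the linear count.

The lower bounds are unconditional within their two models, but they are not a proof against all polynomial-time algorithms. They are also worst-case over the law and the signal together, since $\mu_u$ is matched to the signal $u$. A reduction from a standard hardness assumption, and the exact order when $L\gg P$, remain open.
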